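# LIMITS OF THE EQUIVALENCE OF RISK-AVERSE MODELS IN EXTENDED TWO-STAGE STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Dentcheva has related two-stage problems with time-consistent stochastic-order constraints to problems with utility functions, distortions, and coherent measures of risk. In these relations, the second-stage preferences vary with the first observation. We determine what remains of them when the preferences are the same in every scenario. Costs are nonnegative, the scenario tree is finite, and the second observation has $n$ equally likely outcomes. For optimal policies, the worst-case factor lost in passing from one model to another is $(\frac14+o(1))\ln n$ from law-invariant coherent measures to distortions, exactly $\sqrt n$ from convex utilities to either of these, and exactly $n$ in the opposite direction. Moreover, a cost that every such nested coherent model prefers to a benchmark satisfies the increasing convex order only up to the factor $(1+o(1))\ln n/\ln\ln n$. With a fixed number $r$ of observations after the first one, this sharp factor becomes $(r!/r^r+o(1))(\ln n/\ln\ln n)^r$.

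2020 *Mathematics Subject Classification:* 90C15, 60E15, 91B05, 91B16.

*Key words:* stochastic dominance, nested measures of risk, distortions, recursive utility, lower bounds.

**1. Introduction.** In an extended two-stage problem, a decision $x$ is followed by an observation $\xi$, a recourse decision $y$, and a second observation that settles the cost. We assume that $\xi$ takes values in a finite set $\Xi$ of *nodes* with positive probabilities, and that each node has $n\ge2$ equally likely successors. All costs are nonnegative and are charged at the end. A policy is then described by its cost $Z=(Z_\xi)_{\xi\in\Xi}$, where $Z_\xi\in\mathbb R^n_+$. The attainable costs form a polytope $\mathcal Z$. Every polytope of costs arises from a linear problem, with $x$ being the vector of weights of its vertices.

For a benchmark $V$, the order-constrained problem of Dentcheva [4] takes the form
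$$
\min_{Z\in\mathcal Z}\ \mathbb E[Z]\quad\text{s.t.}\quad \mathbb E[Z|\xi]\preceq_{ic}\mathbb E[V|\xi],\qquad Z_\xi\preceq_{ic}V_\xi\quad(\xi\in\Xi),\tag{1}
$$
where $\preceq_{ic}$ is the increasing convex order. Theorems 4.2, 5.3, and 6.3 of [4] show that a solution of (1) also solves problems with utility functions, with coherent measures of risk, and with distortions. The second-stage preferences in these problems are Lagrange multipliers, and they depend on $\xi$.

A decision maker who specifies preferences in advance usually applies the same one at every node. This leads to three families of models:
$$
\mathcal U:\ \mathbb E\big[u_0\big(\mathbb E[u_1(Z)|\xi]\big)\big],\qquad
\mathcal D:\ \sigma_0\big[\sigma_1[Z_\xi]\big],\qquad
\mathcal C:\ \varrho_0\big[\varrho_1[Z_\xi]\big].
$$
Here the $u_i$ are convex and strictly increasing, the $\sigma_i$ are spectral measures of risk (normalized convex distortions), and the $\varrho_i$ are law-invariant coherent measures of risk. These are the scenario-independent versions of models (4), (6), and (7) of [4]. It is observed in [4] that the Lagrangian problems resemble such models without being equivalent to them. We ask how closely the three families are related when the preferences are chosen in the best possible way.

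Call $\hat Z\in\mathcal Z$ *$c$-optimal* for a model $\Psi$ if $\Psi(\hat Z)\le\Psi(cZ)$ for all $Z\in\mathcal Z$. For measures of risk, $c$ is the usual approximation ratio. For a family $\mathcal F$, write $Z\preceq_{\mathcal F}V$ if $\Phi(Z)\le\Phi(V)$ for all $\Phi\in\mathcal F$. Two constants measure the loss from replacing $\mathcal F$ by another family $\mathcal G$.

- $\beta(\mathcal F,\mathcal G)$ is the infimum of all $c\ge1$ such that, for every distribution of $\xi$ and every $\mathcal Z$, each minimizer of a model in $\mathcal F$ is $c$-optimal for some model in $\mathcal G$.
- $\gamma(\mathcal F,\mathcal G)$ is the infimum of all $c\ge1$ such that $Z\preceq_{\mathcal G}V$ always implies $Z\preceq_{\mathcal F}cV$.

Without the second observation, all these constants equal one. We prove that in the two-stage problem they are as follows, where $o(1)$ refers to $n\to\infty$. The first row is trivial, because $\mathcal D\subset\mathcal C$.

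| $\mathcal F$ | $\mathcal G$ | $\beta(\mathcal F,\mathcal G)$ | $\gamma(\mathcal F,\mathcal G)$ |
|---|---|---|---|
| $\mathcal D$ | $\mathcal C$ | $1$ | $1$ |
| $\mathcal C$ | $\mathcal D$ | $(\frac14+o(1))\ln n$ | $(\frac14+o(1))\ln n$ |
| $\mathcal U$ | $\mathcal C$ or $\mathcal D$ | $\sqrt n$ | $(1+o(1))\ln n/\ln\ln n$ |
| $\mathcal C$ or $\mathcal D$ | $\mathcal U$ | $n$ | $n$ |

The example for $\gamma$ in the third row shows that all models in $\mathcal C$ may prefer a cost to the benchmark, although its Average Value at Risk is larger by an arbitrarily large factor.

Section 2 introduces the models for any number of stages, discusses earlier work, and provides two auxiliary results. Section 3 compares coherent measures with distortions, and Section 4 compares both with utility functions. Section 5 establishes the sharp relation to the increasing convex order. In Section 6, we return to problem (1) and the multipliers of [4].

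**2. Nested models and their orders.** We identify a vector with a random variable whose entries are equally likely. Let $\mathcal K$ be the set of convex nondecreasing functions $u:\mathbb R_+\to\mathbb R_+$ with $u(0)=0$. Each of them is a nonnegative mixture of the functions $(\cdot-\eta)_+$, $\eta\ge0$. A *utility function* is a strictly increasing member of $\mathcal K$. Strict monotonicity excludes models for which every policy is optimal.

For a bounded random variable $X\ge0$ and $p\in(0,1]$,
$$
\mathrm{AVaR}_p[X]=\min_{\eta\ge0}\Big\{\eta+\frac1p\mathbb E(X-\eta)_+\Big\}
=\frac1p\max\big\{\mathbb E[hX]:0\le h\le1,\ \mathbb E h\le p\big\}.\tag{2}
$$
The relation $X\preceq_{ic}Y$ means that $\mathbb Eu(X)\le\mathbb Eu(Y)$ for all $u\in\mathcal K$ or, equivalently, for all utility functions. It holds if and only if $\mathrm{AVaR}_p[X]\le\mathrm{AVaR}_p[Y]$ for all $p$; see [4, Section 2] and [14].

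A *spectral* measure of risk is a probability mixture of the measures $\mathrm{AVaR}_p$. On $\mathbb R^n$, these are the functions $\sum_kw_kz_{[k]}$ with $w_1\ge\dots\ge w_n\ge0$ and $\sum_k w_k=1$, where $z_{[1]}\ge\dots\ge z_{[n]}$ are the ordered entries of $z$. A *law-invariant coherent* measure is a supremum of spectral measures. This is Kusuoka's representation [11], which we adopt as the definition on finite spaces. Such a measure is sublinear, translation equivariant, and consistent with $\preceq_{ic}$. It lies between the mean and the maximum.

We allow $r\ge1$ observations after $\xi$, each with $n$ equally likely outcomes. The two-stage problem is the case $r=1$. Put $N=n^r$, so that $Z_\xi\in\mathbb R_+^N$. An *inner criterion* is a composition $\phi=\phi_1\circ\dots\circ\phi_r$, in which $\phi_i:\mathbb R^n_+\to\mathbb R_+$ aggregates the outcomes of the $i$th of these observations. We write $\phi(Z)$ for the random variable $\xi\mapsto\phi(Z_\xi)$.

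A *model* is a functional $\Phi(Z)=\phi_0(\phi(Z))$. A model or an inner criterion has type $\mathcal U$, $\mathcal D$, or $\mathcal C$ if all its components are expected utilities, spectral measures, or law-invariant coherent measures, respectively. The constants $\beta$ and $\gamma$ are defined as before. In asymptotic statements, $r$ is fixed and $n\to\infty$.

The relation $Z\preceq_{\mathcal F}V$ holds if and only if $\phi(Z)\preceq_{ic}\phi(V)$ for every inner criterion $\phi$ of type $\mathcal F$. Every model is convex, vanishes at zero, and is positive elsewhere. Hence
$$
\Phi(tZ)<\Phi(Z)\qquad\text{for }Z\ne0,\ 0\le t<1.\tag{3}
$$
For an inner criterion $\varrho$ of type $\mathcal C$ and $z^1,\dots,z^r\in\mathbb R^n_+$, positive homogeneity gives
$$
\varrho(z^1\otimes\dots\otimes z^r)=\varrho_1(z^1)\cdots\varrho_r(z^r).\tag{4}
$$
We denote by $\mathbf 1_k\in\mathbb R^n$ the indicator of the first $k$ entries, by $\mathbf 1\in\mathbb R^N$ the vector of ones, and by $e=\mathbf 1_1^{\otimes r}$ the indicator of a single leaf.

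The static relations between dominance constraints, utilities, distortions, and measures of risk are due to Dentcheva and Ruszczyński [5, 6, 7]. The sequential constraints in (1) originate in [8]. Beiglböck, Pesenti, and Sylvestre [1] show that, on a sufficiently rich space and under regularity assumptions, a time-consistent measure of risk has scenario-independent law-invariant components exactly when it depends only on the adapted law of the cost. This singles out the family $\mathcal C$.

The closest quantitative study is that of Iancu, Petrik, and Subramanian [10], who compare a given static measure of risk with nested ones by multiplicative factors. Related inequalities for mixed norms appear in [3]. Those results compare the values of two functionals. Our examples exclude an entire family of models at once, even if the model is chosen after the instance is known.

For a single stage, Patton, Russo, and Singla [12] approximate every symmetric norm by an ordered norm within $O(\log n)$. Section 3 identifies the leading constant for measures of risk. It also shows that the loss affects optimal policies and dominance in two stages, while in one stage it affects neither. The comparison of a flat vector with a concentrated one, used in Section 4, is a familiar source of the factor $\sqrt n$; see, e.g., [9].

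The first lemma applies the static duality argument (cf. [5, 7]) to the first observation.

**Lemma 2.1.** *Suppose that $c\ge1$ and that for every $\Phi\in\mathcal F$ an inner criterion $\sigma$ of type $\mathcal D$ exists such that*
$$
c\,\sigma(Z)\preceq_{ic}\sigma(V)\quad\Longrightarrow\quad\Phi(Z)\le\Phi(V).\tag{5}
$$
*Then $\beta(\mathcal F,\mathcal D)\le c$ and $\gamma(\mathcal F,\mathcal D)\le c$. If $\sigma$ can always be taken to be the mean, then also $\beta(\mathcal F,\mathcal U)\le c$ and $\gamma(\mathcal F,\mathcal U)\le c$.*

Proof. The bounds on $\gamma$ follow by applying (5) to $Z$ and $cV$.

Let $\hat Z$ minimize $\Phi$ over $\mathcal Z$. We may assume that $\hat Z\neq0$, so that $0\notin\mathcal Z$. Let $\Pi$ be the finite set of probabilities of nonempty subsets of $\Xi$. For a random variable $X$ on $\Xi$, the function $p\mapsto p\,\mathrm{AVaR}_p[X]$ is piecewise linear with break points in $\Pi$. Thus the levels in $\Pi$ suffice to verify $\preceq_{ic}$.

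No $Z\in\mathcal Z$ satisfies
$$
\mathrm{AVaR}_p[c\,\sigma(Z)]<\mathrm{AVaR}_p[\sigma(\hat Z)]\quad\text{for all }p\in\Pi.
$$
Otherwise, $tZ$ would satisfy these inequalities for some $t>1$, and (3) and (5) would give $\Phi(Z)<\Phi(tZ)\le\Phi(\hat Z)$.

If finitely many finite convex functions are never simultaneously negative on a convex set, then some convex combination of them is nonnegative on that set [13, Theorem 21.1]. Hence a spectral measure $\sigma_0=\sum_{p\in\Pi}\mu_p\mathrm{AVaR}_p$ exists with
$$
\sigma_0[\sigma(\hat Z)]\le\sigma_0[\sigma(cZ)]\quad\text{for all }Z\in\mathcal Z.\tag{6}
$$
This proves $\beta(\mathcal F,\mathcal D)\le c$.

For $\varepsilon>0$, inequality (6) remains valid if we replace $\sigma_0$ by $(\sigma_0+\varepsilon\mathbb E)/(1+\varepsilon)$ and $c$ by $(1+\varepsilon)c$. As $\beta$ is an infimum, we may therefore assume that $\mu_1>0$. Let $\eta_p$ attain the minimum in (2) for $\sigma(\hat Z)$, with $\eta_1=0$. Then $u_0=\sum_p(\mu_p/p)(\cdot-\eta_p)_+$ is a utility function, and
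$$
\mathbb Eu_0(\sigma(\hat Z))=\sigma_0[\sigma(\hat Z)]-\sum_p\mu_p\eta_p\le\sigma_0[\sigma(cZ)]-\sum_p\mu_p\eta_p\le\mathbb Eu_0(\sigma(cZ)).
$$
If $\sigma$ is the mean, this model belongs to $\mathcal U$. $\square$

**Lemma 2.2.** *Let $W$ and $V$ be nonzero costs supported on disjoint sets of nodes, with $W\preceq_{\mathcal G}V$. Let $\varrho$ be an inner criterion of type $\mathcal F\in\{\mathcal C,\mathcal D\}$. Then $\beta(\mathcal F,\mathcal G)$ and $\gamma(\mathcal F,\mathcal G)$ are at least $c=\mathbb E\varrho(W)/\mathbb E\varrho(V)$.*

Proof. The model $\Phi=\mathbb E\varrho(\cdot)$ belongs to $\mathcal F$ and is positively homogeneous, which gives the bound on $\gamma$. The supports being disjoint, $\Phi$ is constant on the segment $\mathcal Z$ joining $V$ and $W/c$. Thus $V$ is a minimizer. For $c'<c$ and every $\Psi\in\mathcal G$, (3) yields $\Psi(c'W/c)<\Psi(W)\le\Psi(V)$. Hence $V$ is not $c'$-optimal for $\Psi$. $\square$

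**3. Relations between measures of risk and distortions.** Define
$$
c_n=\sum_{k=1}^n\big(\sqrt k-\sqrt{k-1}\big)^2.
$$
The $k$th term is at least $1/(4k)$. For $k\ge2$, it is at most $\int_{k-1}^k\frac{dt}{4t}$ by the Cauchy–Schwarz inequality. Therefore $\frac14\ln n\le c_n\le1+\frac14\ln n$.

The following lemma uses the classical enclosure of a symmetric norm between its Marcinkiewicz and Lorentz norms [2, Chapter 2].

**Lemma 3.1.** *For every law-invariant coherent measure $\varrho$, a spectral measure $\sigma$ exists such that $\varrho\le\sigma\le c_n\varrho$ on $\mathbb R^n_+$.*

Proof. Let $(a_k)_{k=0}^n$ be the least concave majorant of the nondecreasing sequence $\varrho(\mathbf 1_k)$, so that $a_0=0$ and $a_n=1$. The weights $w_k=a_k-a_{k-1}$ define a spectral measure $\sigma$. Put $w_{n+1}=z_{[n+1]}=0$. Sublinearity gives
$$
\varrho(z)\le\sum_k(z_{[k]}-z_{[k+1]})\varrho(\mathbf 1_k)\le\sum_k(z_{[k]}-z_{[k+1]})a_k=\sigma(z).
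$$

Let $s_k=z_{[1]}+\dots+z_{[k]}$, $b_k=k/a_k$, and $b_0=0$. If $w_k>w_{k+1}$, then $k$ is a break point or the end point of the majorant, and so $a_k=\varrho(\mathbf 1_k)$. Since $(s_k/k)\mathbf 1_k\preceq_{ic}z$, we have $s_k\le b_k\varrho(z)$ for all such $k$. Summing by parts, we obtain
$$
\sigma(z)=\sum_k(w_k-w_{k+1})s_k\le\varrho(z)\sum_k(a_k-a_{k-1})(b_k-b_{k-1}).
$$
The $k$th term of the last sum equals $2k-1-(a_kb_{k-1}+a_{k-1}b_k)$. The two terms in parentheses have product $k(k-1)$. Hence the $k$th term is at most $2k-1-2\sqrt{k(k-1)}=(\sqrt k-\sqrt{k-1})^2$. $\square$

**Theorem 3.2.** *For every integer $1\le\ell\le n$, both $\beta(\mathcal C,\mathcal D)$ and $\gamma(\mathcal C,\mathcal D)$ lie between*
$$
\Big(\frac{c_\ell}{1+\sqrt{\ell/n}}\Big)^r\quad\text{and}\quad c_n^{\,r}.
$$
*In particular, both equal $\big((\frac14+o(1))\ln n\big)^r$.*

Proof. Apply Lemma 3.1 to each component of an inner criterion $\varrho$ of type $\mathcal C$. By monotonicity and homogeneity, the resulting composition $\sigma$ satisfies $\varrho\le\sigma\le c_n^r\varrho$. This implies (5) with $c=c_n^r$, and Lemma 2.1 gives the upper bound.

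For the lower bound, define $q\in\mathbb R^n_+$ by $q_k=\sqrt k-\sqrt{k-1}$ for $k\le\ell$, and put $q_k=0$ for $k>\ell$. With $m_k=q_k-q_{k+1}$, we have
$$
q=\sum_{k\le\ell}m_k\mathbf 1_k,\qquad\sum_{k\le\ell}m_k\sqrt k=c_\ell.
$$
Consider equally likely nodes $0$ and $j\in\{1,\dots,\ell\}^r$. Set
$$
V_0=q^{\otimes r},\quad V_j=0,\qquad W_0=0,\quad W_j=\bigotimes_{i=1}^r m_{j_i}\mathbf 1_{j_i}.
$$
Spectral measures are additive on nonincreasing vectors. By (4), every inner criterion $\sigma$ of type $\mathcal D$ satisfies $\sum_j\sigma(W_j)=\sigma(V_0)$. Since the functions in $\mathcal K$ are superadditive, $\sigma(W)\preceq_{ic}\sigma(V)$. Thus $W\preceq_{\mathcal D}V$.

Now use the law-invariant coherent measure
$$
\varrho_1=\max_{1\le k\le n}\Big\{\sqrt{k/n}\;\mathrm{AVaR}_{k/n}+\big(1-\sqrt{k/n}\big)\mathbb E\Big\}.
$$
We have $\varrho_1(\mathbf 1_k)\ge\sqrt{k/n}$, whence $\sum_km_k\varrho_1(\mathbf 1_k)\ge c_\ell/\sqrt n$. On the other hand, $\mathrm{AVaR}_{k/n}[q]\le1/\sqrt k$ and $\mathbb Eq=\sqrt\ell/n$, whence $\varrho_1(q)\le(1+\sqrt{\ell/n})/\sqrt n$. The lower bound follows from (4) and Lemma 2.2, applied to the $r$-fold composition of $\varrho_1$. For the last assertion, take $\ell=\lceil n/\ln n\rceil$. $\square$

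**4. Relations between measures of risk and utility functions.** We first replace measures of risk by utility functions. In the worst case, nonlinear inner utilities do no better than the mean.

**Theorem 4.1.** *For $\mathcal F\in\{\mathcal C,\mathcal D\}$, we have $\beta(\mathcal F,\mathcal U)=\gamma(\mathcal F,\mathcal U)=n^r$.*

Proof. Every inner criterion of type $\mathcal C$ satisfies $\mathbb Ez\le\varrho(z)\le\max z\le N\,\mathbb Ez$. Thus (5) holds with $c=N$ and with $\sigma$ equal to the mean.

For the lower bound, take two nodes with probabilities $1/(N+1)$ and $N/(N+1)$. Put $V=(\mathbf 1,0)$ and $W=(0,e)$. We have $u(tx)\le tu(x)$ for $u\in\mathcal K$ and $t\in[0,1]$. Using this at every stage, we get $\phi(e)\le\phi(\mathbf 1)/N$ for each inner criterion of type $\mathcal U$, and then $Nu_0(\phi(e))\le u_0(\phi(\mathbf 1))$. Hence $W\preceq_{\mathcal U}V$. Apply Lemma 2.2 with $\varrho=\max$, which is the $r$-fold composition of $\mathrm{AVaR}_{1/n}$. $\square$

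In the opposite direction, one inner measure of risk serves all utility functions.

**Lemma 4.2.** *Let $\sigma_*=\mathrm{AVaR}_{1/\sqrt n}$. Let $\varphi:\mathbb R^n_+\to\mathbb R_+$ be convex and consistent with $\preceq_{ic}$, with $\varphi(0)=0$. Then a function $\theta\in\mathcal K$ exists such that*
$$
\theta(\sigma_*(z))\le\varphi(z)\le\theta(\sqrt n\,\sigma_*(z))\quad\text{for all }z\in\mathbb R^n_+.
$$
*If $\varphi$ is positively homogeneous, then $\theta$ can be chosen linear.*

Proof. Define $\theta(t)=\sup\{\varphi(ty):y\ge0,\ \sqrt n\,\sigma_*(y)\le1\}$. This function belongs to $\mathcal K$, satisfies the second inequality, and is linear for homogeneous $\varphi$. For the first inequality, it suffices to show that $x\ge0$ and $\sqrt n\,\sigma_*(x)\le\sigma_*(z)$ imply $x\preceq_{ic}z$.

By (2), $\mathrm{AVaR}_p$ is nonincreasing in $p$, while $p\,\mathrm{AVaR}_p$ is nondecreasing. For $p\le1/\sqrt n$, this gives
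$$
\mathrm{AVaR}_p[x]\le\max x\le\sqrt n\,\sigma_*(x)\le\sigma_*(z)\le\mathrm{AVaR}_p[z].
$$
For $p\ge1/\sqrt n$, it gives
$$
\mathrm{AVaR}_p[x]\le\sigma_*(x)\le\sigma_*(z)/\sqrt n\le\mathbb Ez\le\mathrm{AVaR}_p[z].\qquad\square
$$

**Theorem 4.3.** *We have $\beta(\mathcal U,\mathcal D)=\beta(\mathcal U,\mathcal C)=n^{r/2}$.*

Proof. Let $\sigma$ be the $r$-fold composition of $\sigma_*$. For every inner criterion $\phi$ with utilities $u_1,\dots,u_r$, some $\theta\in\mathcal K$ satisfies
$$
\theta(\sigma(z))\le\phi(z)\le\theta(n^{r/2}\sigma(z)).
$$
For $r=1$, this is Lemma 4.2. If $\theta'$ serves the last $r-1$ components, we obtain $\theta$ by applying the lemma to $\varphi=\mathbb E\,u_1(\theta'(\cdot))$. Since $u_0\circ\theta\in\mathcal K$, condition (5) holds with $c=n^{r/2}$. Therefore $\beta(\mathcal U,\mathcal C)\le\beta(\mathcal U,\mathcal D)\le\sqrt N$.

For the lower bound, fix $M>0$ and take two nodes with probabilities $p_1=(M+N)p_2$. Define
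$$
L(Z)=\langle\mathbf 1,Z_1\rangle+\frac{\langle\mathbf 1+Me,Z_2\rangle}{M+N},\qquad\mathcal Z=\{Z\ge0:L(Z)=2\},\qquad V=(e,\mathbf 1).\tag{7}
$$
Then $V\in\mathcal Z$. Let $u(t)=t+M(t-1)_+$. We use $u(t)\ge(1+M)t-M$ at the leaf of the second node indicated by $e$, and $u(t)\ge t$ at all other leaves. This yields
$$
N\,\mathbb Eu(Z)\ge p_1L(Z)-p_2M,
$$
with equality at $V$. Thus $V$ minimizes over $\mathcal Z$ the model $\mathbb Eu(Z)$, which belongs to $\mathcal U$.

Let $\varrho$ be any inner criterion of type $\mathcal C$. Put $\tau=\varrho(e)>0$ and $W=(\tau\mathbf 1,e/\tau)$. Then $\varrho(W_\xi)=\varrho(V_\xi)$ at both nodes, and
$$
L(W)=N\tau+\frac{M+1}{\tau(M+N)}\ge2C_M,\qquad\text{where }C_M=\sqrt{\frac{N(M+1)}{M+N}}.\tag{8}
$$
For every $c<C_M$, the cost $Z=2W/L(W)\in\mathcal Z$ satisfies $cZ=tW$ with some $t<1$. Consequently,
$$
\varrho(cZ_\xi)=t\varrho(V_\xi)<\varrho(V_\xi),\qquad\xi=1,2.\tag{9}
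$$
Hence $V$ is not $c$-optimal for any model in $\mathcal C$. Finally, $C_M\to\sqrt N$ as $M\to\infty$. $\square$

**5. Relations to the increasing convex order.** In the last example, the policy that improves on $V$ depends on $\varrho$. We now require one cost to be preferred by all nested measures of risk.

For $\mathcal G\in\{\mathcal C,\mathcal D\}$, let $\delta(\mathcal G)$ be the infimum of all $c\ge1$ such that $Z\preceq_{\mathcal G}V$ always implies $Z\preceq_{ic}cV$. The last relation compares the unconditional distributions. We have $\delta(\mathcal C)\le\delta(\mathcal D)$ and $\delta(\mathcal G)\le\gamma(\mathcal U,\mathcal G)$.

Put $A_t=\mathrm{AVaR}_t$ for $0<t\le1$, and $A_t=\frac1t\mathbb E$ for $t>1$. On $\mathbb R^n_+$, the second formula in (2) then holds for all $t>0$, and $A_t$ is nonincreasing in $t$. Part (ii) of the next lemma is a truncated form of Stein's reverse maximal inequality [15].

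**Lemma 5.1.** *Let $z\in\mathbb R^n_+$, $u\in\mathcal K$, and $K>1$. Then*

(i) *$t\,u(A_t(z))\le\mathbb Eu(z)$ for all $t>0$;*

(ii) *$\displaystyle\int_{1/n}^Ku(A_t(z))\,dt\ge\mathbb E\int_1^Ku(z/s)\,ds$.*

Proof. Both inequalities are linear in $u$. It suffices to consider $u=(\cdot-\eta)_+$, and by continuity we may assume that $\eta>0$. For a maximizer $h$ in (2), we have $tA_t(z)-t\eta\le\mathbb E[h(z-\eta)]\le\mathbb E(z-\eta)_+$. This proves (i).

The right-hand side of (ii) equals
$$
I=\int_\eta^{K\eta}\frac{\mathbb E(z-y)_+}{y}\,dy.
$$
Suppose first that $\mathbb Ez\le K\eta$. For $\eta\le y<\max z$, put $\tau=\mathbb E[z1_{\{z>y\}}]/y$. Then $1/n\le P(z>y)\le\tau\le K$. The choice $h=1_{\{z>y\}}$ in (2) gives $A_\tau(z)\ge y$. Therefore the set $\{t\in[1/n,K]:A_t(z)\ge y\}$ has length at least
$$
\tau-\frac1n\ge\tau-P(z>y)=\frac{\mathbb E(z-y)_+}y.
$$
This bound is trivial for $y\ge\max z$. Integrating it over $y\ge\eta$, we obtain (ii).

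Suppose now that $\mathbb Ez>K\eta$. Then $A_t(z)\ge K\eta$ for $t\le1$, and the left-hand side of (ii) is at least
$$
\Big(1-\frac1n\Big)(K-1)\eta+\int_1^K\Big(\frac{\mathbb Ez}t-\eta\Big)dt=\mathbb Ez\,\ln K-\frac{(K-1)\eta}n.
$$
For $y\le K\eta$, some entry of $z$ exceeds $y$, and so $\mathbb E(z-y)_+\le\mathbb Ez-y/n$. Thus $I$ does not exceed the same quantity. $\square$

Let $K_r$ be the unique solution $K>1$ of
$$
K=r!\Big(1+\frac{\ln n}{\ln K}\Big)^r.\tag{10}
$$
As $n\to\infty$, we have $K_r\to\infty$ and then $K_r\le r!(1+\ln n)^r$. Taking logarithms in (10) now gives $\ln K_r\sim r\ln\ln n$. Hence
$$
K_r\sim\frac{r!}{r^r}\Big(\frac{\ln n}{\ln\ln n}\Big)^r.\tag{11}
$$

**Lemma 5.2.** *We have $\delta(\mathcal D)\le K_r$ and $\gamma(\mathcal U,\mathcal D)\le K_1^{\,r}$.*

Proof. Let $K=K_r$. For $\lambda\in[1/n,K]^r$, put $\bar\lambda=\lambda_1\cdots\lambda_r$ and $A_\lambda=A_{\lambda_1}\circ\dots\circ A_{\lambda_r}$. This is a positive multiple of an inner criterion of type $\mathcal D$.

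The map $u\mapsto\int_1^Ku(\cdot/s)\,ds$ preserves $\mathcal K$. We may therefore apply Lemma 5.1(ii) successively to $\lambda_1,\dots,\lambda_r$. For $z\in\mathbb R^N_+$, we obtain
$$
\int_{[1/n,K]^r}u(KA_\lambda(z))\,d\lambda\ \ge\ \mathbb E\int_{[1,K]^r}u(Kz/\bar s)\,ds\ \ge\ \frac{K\ln^rK}{r!}\,\mathbb Eu(z).
$$
In the last step, we restrict the integral to $\bar s=s_1\cdots s_r\le K$, where $u(Kz/\bar s)\ge(K/\bar s)u(z)$. In the variables $\ln s_i$, this region is a simplex of volume $\ln^rK/r!$.

Let $\mu_r$ be the probability measure on $[1/n,K]^r$ with density $1/(\bar\lambda\ln^r(nK))$. The last display, equation (10), and repeated use of Lemma 5.1(i) give, for every $\lambda$,
$$
\bar\lambda\,u(A_\lambda(z))\le\mathbb Eu(z)\le\int\bar\nu\,u(K_rA_\nu(z))\,\mu_r(d\nu).\tag{12}
$$
If $Z\preceq_{\mathcal D}V$, then $A_\nu(Z)\preceq_{ic}A_\nu(V)$ for all $\nu$. Hence
$$
\mathbb Eu(Z)\le\int\bar\nu\,\mathbb Eu(K_rA_\nu(Z))\,\mu_r(d\nu)\le\int\bar\nu\,\mathbb Eu(A_\nu(K_rV))\,\mu_r(d\nu)\le\mathbb Eu(K_rV).
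$$
This proves the first assertion.

Now let $\phi$ be an inner criterion with utilities $u_1,\dots,u_r$. For $\lambda\in[1/n,K_1]^r$, define $\theta_\lambda=(\lambda_1u_1)\circ\dots\circ(\lambda_ru_r)\in\mathcal K$. We claim that
$$
\theta_\lambda(A_\lambda(z))\le\phi(z)\le\int\theta_\nu(K_1^rA_\nu(z))\,\mu_1^{\otimes r}(d\nu).
$$
For $r=1$, this is (12). Suppose that it holds for the last $r-1$ components. Apply $u_1$ to these bounds, move $u_1$ inside the integral by Jensen's inequality, and average over the outcomes of the remaining observation. The one-step case of (12), applied to the functions $u_1\circ\theta_{(\nu_2,\dots,\nu_r)}$, then gives the claim.

If $Z\preceq_{\mathcal D}V$, one more use of Jensen's inequality yields
$$
\begin{aligned}
\mathbb Eu_0(\phi(Z))&\le\int\mathbb Eu_0\big(\theta_\nu(K_1^rA_\nu(Z))\big)\,\mu_1^{\otimes r}(d\nu)\\
&\le\int\mathbb Eu_0\big(\theta_\nu(A_\nu(K_1^rV))\big)\,\mu_1^{\otimes r}(d\nu)\le\mathbb Eu_0(\phi(K_1^rV)).\qquad\square
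\end{aligned}
$$

The matching example spreads a loss over many scales of conditional probability. Any single nested measure of risk is sensitive to only a few of them.

**Lemma 5.3.** *Let*
$$
d=\lfloor\log_2n\rfloor+1,\qquad m=\lceil r\log_2d\rceil,\qquad R=\binom{m+3r-1}{r}.
$$
*There exist costs $W,V$ on a tree with $d^r+1$ nodes and a level $p\in(0,1)$ such that*
$$
W\preceq_{\mathcal C}V\qquad\text{and}\qquad\mathrm{AVaR}_p[W]\ge\frac{d^r}{R+1}\,\mathrm{AVaR}_p[V]>0.
$$

Proof. Put $H=2^m\ge d^r$. Each node $j\in\{0,\dots,d-1\}^r$ has probability $a2^{-(j_1+\dots+j_r)}$, and one further node $*$ has probability $aR/N$. Here $a$ is the normalizing constant. Define
$$
W_j=H\bigotimes_{i=1}^r\mathbf 1_{2^{j_i}},\quad W_*=0,\qquad V_j=\mathbf 1,\quad V_*=\mathbf 1+NHe.
$$
Let $p=P(W>0)=ad^r/N$. Then $\mathrm{AVaR}_p[W]=H$. Since $\mathbb E(V-1)_+=aRH/N$, formula (2) gives
$$
\mathrm{AVaR}_p[V]\le1+\frac{RH}{d^r}\le\frac{(R+1)H}{d^r}.
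$$

It remains to prove that $W\preceq_{\mathcal C}V$. Fix an inner criterion $\varrho$ of type $\mathcal C$, and put $X=\varrho(W)$ and $Y=\varrho(V)$. Let $b_i=\varrho_i(\mathbf 1_1)$ and $b=b_1\cdots b_r\ge1/N$. The variable $Y$ equals $1+NHb\ge H$ at the node $*$ and equals one elsewhere. Thus $\mathbb E(Y-1)_+=aHbR$.

At the node $j$, write $x_i=2^{j_i}b_i$. Subadditivity gives $\varrho_i(\mathbf 1_{2^{j_i}})\le\min(1,x_i)$. By (4), we have $X_j\le H\prod_i\min(1,x_i)$. Since $2^{-j_i}=b_i/x_i$,
$$
\mathbb E(X-1)_+\le aHb\sum_{j:\,X_j>1}\ \prod_{i=1}^r\min(1,1/x_i).\tag{13}
$$

Set $k_i=\max(0,\lfloor\log_2(1/x_i)\rfloor)$. As $\min(1,x_i)\le2^{-k_i}$, the inequality $X_j>1$ implies $\sum_ik_i\le m-1$. In the $i$th coordinate, each value $k_i\ge1$ arises from at most one index $j_i$, whose weight $\min(1,1/x_i)$ is one. The indices with $k_i=0$ have $x_i>1/2$, and their total weight is at most $1+(1+\frac12+\frac14+\dots)=3$.

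Replace the value $k_i=0$ by the three values $0,-1,-2$, each of weight one. The sum in (13) is then at most the number of integer vectors with entries $k_i\ge-2$ and $\sum_ik_i\le m-1$. This number is $R$. Hence the inequality
$$
\mathbb E(X-\eta)_+\le\mathbb E(Y-\eta)_+
$$
holds at $\eta=1$. It extends to $\eta<1$ because $Y\ge1$, and it holds for $\eta\ge H$ because $X\le H$. On $[1,H]$, its left-hand side is convex and its right-hand side is affine, so it holds there too. Thus $X\preceq_{ic}Y$. $\square$

**Theorem 5.4.** *Let $\mathcal G\in\{\mathcal C,\mathcal D\}$ and let $r$ be fixed. As $n\to\infty$,*
$$
\delta(\mathcal G)=\Big(\frac{r!}{r^r}+o(1)\Big)\Big(\frac{\ln n}{\ln\ln n}\Big)^r,\qquad
\delta(\mathcal G)\le\gamma(\mathcal U,\mathcal G)\le(1+o(1))\Big(\frac{\ln n}{\ln\ln n}\Big)^r.
$$
*In the two-stage case $r=1$, both constants equal $(1+o(1))\ln n/\ln\ln n$.*

Proof. The upper bounds follow from Lemma 5.2, formula (11), and the inclusion $\mathcal D\subset\mathcal C$. Lemma 5.3 gives $\delta(\mathcal G)\ge d^r/(R+1)$. It remains to observe that $R\sim(r\log_2d)^r/r!$ and $d/\log_2d\sim\ln n/\ln\ln n$. $\square$

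**6. Consequences for the order-constrained problem.** We return to $r=1$. In [4, Theorem 5.3], each node has its own weight and its own measure of risk. Suppose that the weights remain free, but one measure must serve all nodes. The resulting loss can be determined exactly.

**Theorem 6.1.** (i) *For every solution $\hat Z$ of (1), weights $\kappa_\xi>0$ exist such that $\hat Z$ is $\sqrt n$-optimal over $\mathcal Z$ for the functional $\sum_\xi\kappa_\xi\,\mathrm{AVaR}_{1/\sqrt n}[Z_\xi]$.*

(ii) *For every $1\le c<\sqrt n$, there is an instance of (1) with two nodes and a solution $\hat Z$ with the following properties. The cost $\hat Z$ minimizes an expected utility $\mathbb Eu(Z)$ over $\mathcal Z$. For every law-invariant coherent measure $\varrho$, some $Z\in\mathcal Z$ satisfies $c\,\varrho[Z_\xi]<\varrho[\hat Z_\xi]$ at both nodes.*

Proof. (i) The first constraint in (1) follows from the constraints at the nodes. These amount to the finitely many polyhedral inequalities $\mathrm{AVaR}_{k/n}[Z_\xi]\le\mathrm{AVaR}_{k/n}[V_\xi]$. By linear programming duality, $\hat Z$ minimizes over $\mathcal Z$ a function $\sum_\xi\varphi_\xi(Z_\xi)$, in which each $\varphi_\xi$ is a positive multiple of a spectral measure. Lemma 4.2 provides $\kappa_\xi>0$ with $\kappa_\xi\sigma_*\le\varphi_\xi\le\sqrt n\,\kappa_\xi\sigma_*$. Summing over the nodes proves (i).

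(ii) Take the instance (7) with $C_M>c$, and use $V$ as the benchmark. Every feasible $Z$ has entries at most one. Thus $\mathbb EZ=\mathbb Eu(Z)\ge\mathbb Eu(V)=\mathbb EV$, and $\hat Z=V$ solves (1). The remaining assertion is (9). $\square$

In this instance, the utility multiplier of [4, Theorem 4.2] can be taken to be $M(\cdot-1)_+$ at both nodes. The multipliers of Theorems 5.3 and 6.3 of [4] cannot be chosen equal at the two nodes. Indeed, the second-stage objectives would then be multiples of one coherent measure, up to additive benchmark terms, and (9) improves both of them.

The coupling of the nodes in (7) is not essential for this conclusion. If each of the two terms of $L$ is required to equal one, no first-stage decision is needed, and the relatively complete recourse assumption of [4] holds as well. The cost $V$ still solves (1). One of the two terms in (8) is at least $C_M$, so one of the two recourse decisions fails to be $c$-optimal for $\varrho$.

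The policies in Theorems 3.2 and 4.1 also arise as solutions of (1). If $c$ is decreased slightly in the proof of Lemma 2.2, then $V$ becomes the unique minimizer of $\Phi$. It is then the only feasible point of (1) with benchmark $V$.

To conclude, the dependence of the multipliers on the first observation is essential for the relations established in [4]. Without it, every passage between the three models, except the inclusion $\mathcal D\subset\mathcal C$, loses a factor that is unbounded in $n$. We have determined each of these factors, exactly or asymptotically, for two stages. For more stages, the leading constants of $\gamma(\mathcal U,\mathcal C)$ and $\gamma(\mathcal U,\mathcal D)$ remain undetermined; Theorem 5.4 places them between $r!/r^r$ and $1$.

## REFERENCES

[1] M. BEIGLBÖCK, S. M. PESENTI, M. SYLVESTRE. Adapted law invariance and time-consistent dynamic risk measures. arXiv:2607.04392, 2026.

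[2] C. BENNETT, R. SHARPLEY. Interpolation of Operators. Boston, Academic Press, 1988.

[3] A. BOCCUTO, A. V. BUKHVALOV, A. R. SAMBUCINI. Some inequalities in classical spaces with mixed norms. *Positivity* **6** (2002), 393–411.

[4] D. DENTCHEVA. Relations between risk-averse models in extended two-stage stochastic optimization. *Serdica Math. J.* **49** (2023).

[5] D. DENTCHEVA, A. RUSZCZYŃSKI. Optimization with stochastic dominance constraints. *SIAM J. Optim.* **14**, 2 (2003), 548–566.

[6] D. DENTCHEVA, A. RUSZCZYŃSKI. Inverse stochastic dominance constraints and rank dependent expected utility theory. *Math. Program. Ser. B* **108**, 2–3 (2006), 297–311.

[7] D. DENTCHEVA, A. RUSZCZYŃSKI. Duality between coherent risk measures and stochastic dominance constraints in risk-averse optimization. *Pac. J. Optim.* **4**, 3 (2008), 433–446.

[8] D. DENTCHEVA, M. YE, Y. YI. Risk-averse sequential decision problems with time-consistent stochastic dominance constraints. 61st IEEE Conference on Decision and Control, 2022, 3605–3610.

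[9] S. GUPTA, J. MOONDRA, M. SINGH. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230.

[10] D. A. IANCU, M. PETRIK, D. SUBRAMANIAN. Tight approximations of dynamic risk measures. *Math. Oper. Res.* **40**, 3 (2015), 655–682.

[11] S. KUSUOKA. On law invariant coherent risk measures. *Adv. Math. Econ.* **3** (2001), 83–95.

[12] K. PATTON, M. RUSSO, S. SINGLA. Submodular norms with applications to online facility location and stochastic probing. APPROX/RANDOM, 2023.

[13] R. T. ROCKAFELLAR. Convex Analysis. Princeton, Princeton University Press, 1970.

[14] A. SHAPIRO, D. DENTCHEVA, A. RUSZCZYŃSKI. Lectures on Stochastic Programming: Modeling and Theory, 3rd ed. Philadelphia, SIAM, 2021.

[15] E. M. STEIN. Note on the class $L\log L$. *Studia Math.* **32** (1969), 305–310.
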